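# Capacity and Redundancy in Information Causality: The Original Principle Implies the Tsirelson–Landau–Masanes Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Information causality (IC) limits what a receiver can learn about independent bits from a short message. Since 2009 it has been asked whether this principle yields the exact quantum boundary for two binary measurements per party, the Tsirelson–Landau–Masanes (TLM) criterion. The criterion was recently derived from a strengthened principle. We derive it from the original one. Strengthened forms of the principle parallel the capacity–redundancy (CR) identity of multi-task learning, whose terms account for noisy messages, correlated data and side information. We prove three results. (i) For every family of no-signalling boxes, the original principle is equivalent to the sharp CR inequality. If either fails, the boxes give random access to $N$ bits with $O(N^{1-c})$ bits of communication. (ii) The original principle implies TLM, and it implies macroscopic locality whenever the receiver has two binary measurements. (iii) The mutual-information axioms from which IC is usually derived imply macroscopic locality in every bipartite scenario.

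## 1 Introduction

Two parties who share a no-signalling resource cannot use it to communicate, but it can make their communication more useful. Suppose Alice holds independent uniform bits $Y_1,\dots,Y_N$ and sends Bob $m$ bits. Bob receives an index $t$ and outputs a guess $\hat Y_t$. Information causality (Pawłowski et al., 2009) requires

$$\sum_{t=1}^N I(Y_t;\hat Y_t)\le m. \tag{1}$$

Quantum resources obey (1), and (1) implies Tsirelson's bound on the CHSH expression. Finding its other consequences has been difficult, because it ranges over all protocols on arbitrarily many copies of a resource.

The basic test case has two $\pm1$-valued measurements per party. Correlators $E_{xy}$ are then quantum exactly when

$$|E_{00}E_{10}-E_{01}E_{11}|\le\sqrt{(1-E_{00}^2)(1-E_{10}^2)}+\sqrt{(1-E_{01}^2)(1-E_{11}^2)} \tag{2}$$

(Tsirelson, 1987; Landau, 1988; Masanes, 2003). Allcock et al. (2009) obtained the weaker inequality of Uffink (2002) from (1) and left the remaining gap open. Gachechiladze and Miklin (2026) reached (2) from a generalized principle with correlated inputs and a noisy channel. To our knowledge, it has remained open whether (1) itself implies (2), and whether the generalized principle excludes any box that (1) allows.

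This paper answers both questions, and states the result in a form that parallels the decomposition of Khan (2026). In that work, the information that a shared representation supplies to several tasks is bounded by its capacity, plus the redundancy of the labels, minus a residual coupling. For boxes, the residual coupling measures what Bob gains by being told the earlier labels. We show that he need not be told them. If Alice adds an arbitrarily small proportion of redundancy to her data, Bob can reconstruct this side information from other copies of the resource.

Our contributions are the following. (i) We prove that (1) is equivalent to the sharp CR inequality, and also to a statement about communication cost that mentions no entropy (Theorem 4.1). (ii) We derive (2) from (1). We also derive macroscopic locality when Bob has two binary measurements, with no restriction on Alice (Theorem 5.2). (iii) We show that the axioms behind IC imply macroscopic locality for all numbers of settings and outcomes (Theorem 6.1). We do not determine whether (1) alone has this last consequence.

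## 2 Related Work

**Strengthened forms of information causality.** Al-Safi and Short (2011) and Chaves et al. (2015) allow correlated data. Miklin and Pawłowski (2021) replace the message by a noisy channel, and Jain et al. (2024) obtain polynomial Bell inequalities by letting its capacity vanish. Miklin et al. (2026) and Jain et al. (2026) develop an extended principle for correlated inputs. The closest work is Gachechiladze and Miklin (2026), who derive TLM and macroscopic locality from generalized IC with two binary measurements on each side. Our Section S3 uses the same vanishing-capacity method. The main new step is the reduction to (1).

**Macroscopic locality and the quantum set.** Macroscopic locality was introduced by Navascués and Wunderlich (2010). It does not imply IC (Cavalcanti et al., 2010). Neither does membership in the almost-quantum set (Das Bhowmik and Banik, 2026) or in any finite level of the Navascués–Pironio–Acín hierarchy (Chaturvedi and Pawłowski, 2026). In the other direction, some post-quantum boxes satisfy IC (Pompili and Weilenmann, 2026). Limits on protocols with one copy or a fixed number of copies appear in Pompili and Budroni (2026) and in arXiv:2612.21109. As in the original principle, we allow any finite number of copies.

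**Axiomatic derivations.** Pawłowski et al. (2009) prove (1) in any theory that has a mutual information satisfying consistency, data processing and the chain rule. Dahlsten et al. (2012) and Wakakuwa and Murao (2012) derive the CHSH bound from related axioms. Theorem 6.1 gives the quantum bound for every Bell expression in the correlators.

**Coding tools.** We use superposition coding (Cover, 1972) and channel simulation by rejection sampling (Bennett et al., 2002; Harsha et al., 2010). Our grid of parity checks resembles the subcube batch codes of Ishai et al. (2004). Nesting one random access code inside another goes back to Pawłowski et al. (2009).

## 3 Capacity–Redundancy Inequality for Boxes

All alphabets are finite. A *box* is a no-signalling distribution $P(a,b\mid x,y)$. A *resource* $\mathcal R$ is any set of boxes. The parties may use finitely many independent copies of its members, together with private and shared randomness. We regard shared randomness as a box without inputs.

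A *protocol* has three stages.

1. Alice receives labels $Y_{1:T}$ with an arbitrary joint law, independent of the boxes. She queries her halves of the boxes adaptively. Her view $V$ consists of her labels, coins, settings and outcomes.
2. Bob receives a message $Z$ drawn from a channel $W(z\mid V)$.
3. For task $t$, Bob queries his halves adaptively, using $Z$ and possibly the earlier labels $Y_{<t}$. His observation $O_t$ consists of $Z$ and his coins, settings and outcomes.

Given $V$, Bob's halves are independent, and each answers according to its conditional law $P(b\mid a,x,y)$. The *budget* of the protocol is $C=I(V;Z)$. It is at most $m$ for an $m$-bit message, and at most the channel capacity for a noisy one.

We say that $\mathcal R$ *satisfies IC* if (1) holds whenever the labels are independent uniform bits, the message is $m$ noiseless bits, and Bob is given no labels.

Define the redundancy and the residual coupling by

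$$\mathrm{TC}(Y_{1:T})=\sum_t H(Y_t)-H(Y_{1:T}),\qquad \Delta=\sum_t I(Y_t;Y_{<t}\mid O_t)\ge0 .$$

**Lemma 3.1 (CR identity).** *Every protocol satisfies*

$$\sum_t I(Y_t;O_t)=\sum_t I(Y_t;O_t\mid Y_{<t})+\mathrm{TC}(Y_{1:T})-\Delta. \tag{3}$$

If all tasks see one classical representation, so that $O_t=Z$, this is the identity of Khan (2026). In that case $\Delta=\mathrm{TC}(Y_{1:T}\mid Z)$, and the first sum on the right is $I(Y_{1:T};Z)\le C$.

With boxes, different tasks use incompatible measurements, so that sum need not be bounded by $C$. Requiring the bound gives the *sharp CR inequality*

$$\sum_t I(Y_t;O_t)\le C+\mathrm{TC}(Y_{1:T})-\Delta,
\quad\text{equivalently}\quad
\sum_t I(Y_t;O_t\mid Y_{<t})\le C. \tag{4}$$

This inequality allows correlated labels, arbitrary alphabets, noisy channels, retention of the message and conditioning on earlier labels, all at once. Proofs of all results are in the Supplementary Material.

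## 4 Equivalence and Impossibility Results

Let $m_{\mathcal R}(N)$ be the shortest message length with which Bob, given no labels, can recover any chosen one of $N$ bits. The error must be at most $1/4$ for every data string and every index.

**Theorem 4.1 (Equivalence).** *For every resource $\mathcal R$, the following are equivalent.*

- *(a) $\mathcal R$ satisfies IC.*
- *(b) Every protocol satisfies $\sum_t I(Y_t;O_t)\le C+\mathrm{TC}(Y_{1:T})$.*
- *(c) Every protocol satisfies the sharp CR inequality (4).*
- *(d) There is no $c>0$ for which $m_{\mathcal R}(N)=O(N^{1-c})$.*

**Redundancy in place of side information.** The mechanism is visible with two tasks. After block coding, a violation of (4) stores blocks $w_1,w_2$ whose total length exceeds that of the message. Bob can read $w_1$, or he can read $w_2$ provided that he already knows $w_1$. He may be unable to do both, since reading uses up his boxes.

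Now take $L$ copies and require their first blocks to sum to zero. To read $w_2$ from one copy, Bob reads $w_1$ from the other $L-1$ copies and computes the missing first block. The added redundancy is a single block, while the excess of stored over transmitted bits grows linearly in $L$.

Write $h$ for the binary entropy function.

**Corollary 4.2 (No mild violations).** *Either $m_{\mathcal R}(N)\ge(1-h(1/4))N$ for all $N$, or $m_{\mathcal R}(N)=O(N^{1-c})$ for some $c>0$. In particular, replacing $m$ in (1) by any function $F(m)\ge m$ with $F(m)=m^{1+o(1)}$ does not change which resources satisfy the principle.*

Thus the boxes excluded by IC do not depend on the use of Shannon information or on the constant in (1).

## 5 Two Binary Measurements

Discard outcomes of marginal probability zero. Let $\mathcal A_x$ be the space of real functions of $a$ with mean zero under $P(a\mid x)$, with the corresponding $L^2$ norm. Define $\mathcal B_y$ in the same way for Bob.

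**Definition 5.1 (Macroscopic locality).** A box is *macroscopically local* if there are linear isometries $\alpha_x:\mathcal A_x\to\mathcal H$ and $\beta_y:\mathcal B_y\to\mathcal H$ into one Euclidean space such that

$$\langle\alpha_xu,\beta_yw\rangle=\sum_{a,b}P(a,b\mid x,y)\,u(a)w(b)\qquad\text{for all }x,\ y,\ u\in\mathcal A_x,\ w\in\mathcal B_y .$$

This is the covariance form of the condition of Navascués and Wunderlich (2010). It says that the Gaussian fluctuations of the outcome counts have a joint distribution across all settings.

**Theorem 5.2 (IC implies macroscopic locality for two binary measurements).** *Let $P$ be a box in which Bob has two settings with two outcomes each. Alice may have any numbers of settings and outcomes. If $\{P\}$ satisfies IC, then $P$ is macroscopically local.*

**Corollary 5.3 (TLM from the original principle).** *If a box with $\pm1$ outcomes satisfies IC, then every $2\times2$ submatrix of its correlator matrix satisfies (2). Moreover, a $k\times2$ matrix is the correlator matrix of a box satisfying IC if and only if it is the correlator matrix of a quantum box.*

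## 6 Axiomatic Extension

We now drop the restriction on Bob and assume the axioms from which IC was first derived.

Let Bob's system $\mathsf B$ have a convex state space $\mathcal K$, on which outcome probabilities are affine functions. The system *realizes* $P$ if there are states $\omega_{a|x}\in\mathcal K$ with two properties. Measuring $y$ on $\omega_{a|x}$ gives the law $P(b\mid a,x,y)$. The average $\omega=\sum_aP(a\mid x)\omega_{a|x}$ does not depend on $x$.

A *hybrid state* consists of classical random variables with a state of $\mathsf B$ attached to each joint value. Discarding a variable averages the attached states.

A *mutual information* for $\mathsf B$ assigns a real number $\mathcal I(U:\mathsf BR)$ to each hybrid state of $(U,R,\mathsf B)$. Here $U$ and $R$ are classical, and $R$ may be absent. The number vanishes when $U$ is constant, and it obeys three rules.

- **(A1)** Applying a classical channel to $U$, or discarding part of $R$, does not increase it.
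- **(A2)** If measuring $\mathsf B$ gives outcome $b$, then $\mathcal I(U:\mathsf BR)\ge I(U;b,R)$.
- **(A3)** $\mathcal I(U:\mathsf BR)-I(U;R)=\mathcal I(UR:\mathsf B)-\mathcal I(R:\mathsf B)$.

These are special cases of the consistency, data-processing and chain-rule axioms of Pawłowski et al. (2009).

**Theorem 6.1 (The axioms imply macroscopic locality).** *If a system admits a mutual information, then every box that it realizes is macroscopically local. In particular, for $\pm1$ outcomes and any numbers of settings, the correlator matrix of the box is quantum.*

The proof computes the information in one approximately Gaussian signal in two ways. Building the signal from small steps along Alice's measurements bounds the information from above. Splitting it into independent labels, one for each of Bob's measurements, bounds it from below by the CR inequality with zero redundancy. Comparing the two bounds gives the semidefinite dual of Definition 5.1.

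## 7 Worked Example

Consider $P(a,b\mid x,y)=(1+abE_{xy})/4$ with $E_{00}=E_{01}=E_{10}=0.8$ and $E_{11}=-0.4$. Its CHSH value is $2.8<2\sqrt2$. It satisfies Uffink's inequality, since $(E_{00}+E_{10})^2+(E_{01}-E_{11})^2=4$. It violates (2), whose two sides are $0.96$ and approximately $0.91$.

Let $Y_1$ be a uniform sign. Let $Y_2\in\{0,1\}$ be independent of it, with $\Pr(Y_2=0)=0.4$. Alice measures $x=Y_2$ and sends a sign $Z$ with mean $3\delta Y_1a$ if $x=0$, and mean $2\delta Y_1a$ if $x=1$. Bob measures $y=0$ for task 1 and $y=1$ for task 2. As $\delta\to0$, the leading terms are as follows.

| Quantity | Coefficient of $\delta^2/(2\ln2)$ |
|---|---|
| Budget $C$ | $6$ |
| $I(Y_1;O_1)$ | $3.6864$ |
| $I(Y_2;O_2)$ | $0$ |
| $\mathrm{TC}(Y_1,Y_2)$ | $0$ |
| Residual coupling $\Delta$ | $2.4576$ |

This protocol obeys the inequality in Theorem 4.1(b). It violates (4), because $3.6864+2.4576=6.144>6$. By Theorem 4.1, copies of this box violate (1) and give random access to $N$ bits with $O(N^{1-c})$ bits of communication.

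## 8 Conclusion

The original principle of information causality already contains the sharp CR inequality, because a vanishing proportion of redundancy can replace side information. It therefore implies the TLM criterion, and every violation of it can be amplified polynomially. The axioms behind the principle imply macroscopic locality in every bipartite scenario.

Whether (1) alone implies macroscopic locality in every scenario remains open. The proof of Theorem 6.1 repeatedly re-decomposes a mixed state, and we do not know how to carry out that step by a protocol. Our equivalence also does not address multipartite formulations or the redundant-information quantifier of Yu and Scarani (2022).

# Supplementary Material

## S1 Notation and Preliminaries

Information is measured in bits, and $c_0=1/(2\ln2)$. We use two published facts about quantum theory.

- Quantum boxes satisfy IC (Pawłowski et al., 2009).
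- A matrix $(E_{xy})$ is a quantum correlator matrix exactly when $E_{xy}=\langle\mathbf a_x,\mathbf b_y\rangle$ for some real unit vectors (Tsirelson, 1987).

**Proof of Lemma 3.1.** Expanding $I(Y_t;O_t,Y_{<t})$ in both orders gives

$$I(Y_t;O_t)+I(Y_t;Y_{<t}\mid O_t)=I(Y_t;Y_{<t})+I(Y_t;O_t\mid Y_{<t}).$$

Sum over $t$ and use $\sum_tI(Y_t;Y_{<t})=\mathrm{TC}(Y_{1:T})$. ∎

**Lemma S1.1 (Weak signals).** *Let $U$ have a fixed law. Suppose that $O$ has conditional law $\pi(o)(1+\delta f_U(o))$, where $\pi$ is a probability distribution and $\sum_o\pi(o)f_u(o)=0$ for every $u$. Then, as $\delta\to0$,*

$$I(U;O)=c_0\delta^2\sum_o\pi(o)\operatorname{Var}\big(f_U(o)\big)+O(\delta^3).$$

*Proof.* Let $\phi(s)=(1+s)\log_2(1+s)=s/\ln2+c_0s^2+O(s^3)$. Then

$$I(U;O)=\sum_o\pi(o)\big[\mathbb E\,\phi(\delta f_U(o))-\phi(\delta\,\mathbb Ef_U(o))\big].$$

The linear terms cancel, and the quadratic terms give the variance. ∎

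Let $\mathcal A=\bigoplus_x\mathcal A_x$ be the orthogonal direct sum. Define a linear map $M_y:\mathcal A\to\mathcal B_y$ by

$$(M_yu)(b)=\frac1{P(b\mid y)}\sum_aP(a,b\mid x,y)\,u(a)\qquad(u\in\mathcal A_x).$$

**Lemma S1.2 (One-sided criterion).** *Suppose that a quadratic form $Q$ on $\mathcal A$ satisfies $Q(v)\ge\|M_yv\|^2$ for all $v$ and $y$, and $Q(u)\le\|u\|^2$ for all $x$ and $u\in\mathcal A_x$. Then $P$ is macroscopically local. The same holds with the parties exchanged.*

*Proof.* Add to $Q$ the nonnegative form $v\mapsto\sum_x(\|v_x\|^2-Q(v_x))$. The lower bounds persist, and now $Q(u)=\|u\|^2$ on each $\mathcal A_x$.

Let $\mathcal H_0$ be $\mathcal A$ modulo the kernel of $Q$, with the inner product given by $Q$. The natural maps $\alpha_x:\mathcal A_x\to\mathcal H_0$ are isometries, and each $M_y$ induces a contraction $\mathcal H_0\to\mathcal B_y$. In $\mathcal H=\mathcal H_0\oplus\bigoplus_y\mathcal B_y$, put

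$$\beta_yw=M_y^*w\ \oplus\ (\mathrm{Id}-M_yM_y^*)^{1/2}w .$$

This is an isometry, and $\langle\alpha_xu,\beta_yw\rangle=\langle M_yu,w\rangle$, which is the required expectation. ∎

If a macroscopically local box has $\pm1$ outcomes, then its correlator matrix is quantum. To see this, let $\mu_x$ and $\nu_y$ be the means of the outcomes. The vectors $\mu_x\oplus\alpha_x(a-\mu_x)$ and $\nu_y\oplus\beta_y(b-\nu_y)$ in $\mathbb R\oplus\mathcal H$ have unit length and inner product $E_{xy}$.

## S2 Proof of Theorem 4.1

In the next three lemmas, assume that some protocol with $T$ tasks violates (4). Implied constants may depend on that protocol. Every error bound holds for each fixed value of the stored data.

### S2.1 A code with side information

**Lemma S2.1.** *There are rates $r_1,\dots,r_T\ge0$ with $\sum_tr_t>1$ and the following property. For all large $m$, Alice can encode blocks $w_t\in\{0,1\}^{\lceil r_tm\rceil}$ using an $m$-bit message. For any chosen $t$, Bob, given $w_{<t}$, recovers $w_t$ with error $O(1/m)$.*

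*Proof.* Write $I_t=I(Y_t;O_t\mid Y_{<t})$, so that $\sum_tI_t>C$. Choose $\gamma>0$ small enough that the numbers

$$r_t=\frac{\max\{I_t-3\gamma,0\}}{C+2\gamma}$$

sum to more than $1$. Put $n=\lfloor m/(C+2\gamma)\rfloor$.

*Independent seeds.* For each $t$, let $U_t$ be a table with one entry for each possible value of $Y_{<t}$. The entry is drawn from the conditional law of $Y_t$ given that value. All entries of all tables are independent. The recursion $Y_t=U_t(Y_{<t})$ produces labels with the correct joint law.

Given $U_{\le s}$, the law of all the labels depends only on $Y_{\le s}$. Also, $O_t$ depends on the tables only through the labels. Hence

$$I(U_t;O_t,U_{<t})=I(U_t;O_t\mid U_{<t})=H(O_t\mid Y_{<t})-H(O_t\mid Y_{\le t})=I_t .$$

*Coding.* Using shared randomness, draw a word $U_t^n(w)$ for every $t$ and every possible block $w$. All letters are independent and have the law of $U_t$. Alice runs $n$ copies of the protocol on fresh boxes, with the labels generated by $U_1^n(w_1),\dots,U_T^n(w_T)$.

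Suppose for now that Bob receives $Z^n$ through $W^{\otimes n}$. Averaged over the codebooks, the $n$ runs are independent and have the original law.

Given $w_{<t}$, Bob knows $U_{<t}^n$ and hence the earlier labels. He performs task $t$ in each run. If $r_t=0$, there is nothing to decode. Otherwise he looks for a unique block $w$ such that

$$\sum_{i=1}^n\imath\big(U_{t,i}(w);\,O_{t,i},U_{<t,i}\big)>n(I_t-\gamma),$$

where $\imath(u;o)=\log_2\frac{\Pr(o\mid u)}{\Pr(o)}$ is the information density between $U_t$ and $(O_t,U_{<t})$.

By Chebyshev's inequality, the true block fails this test with probability $O(1/n)$. Every other codeword is independent of Bob's observations. By Markov's inequality, it passes with probability at most $2^{-n(I_t-\gamma)}$. For large $m$ we have $\lceil r_tm\rceil\le n(I_t-2\gamma)$, so the total error is $O(1/n)$.

*Simulating the channel.* Put $\Lambda=2^{n(C+\gamma)}$ and

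$$\lambda(v,z)=\frac{W^{\otimes n}(z\mid v)}{P_Z^{\otimes n}(z)}.$$

The parties share $2^m\ge2^{n\gamma}\Lambda$ fresh independent samples from $P_Z^{\otimes n}$. Alice, whose views in the $n$ runs are $v$, examines them in order. She accepts a sample $z$ with probability $\lambda(v,z)/\Lambda$ if $\lambda(v,z)\le\Lambda$, and rejects it otherwise. She sends the index of the first accepted sample, or an arbitrary index if there is none. Bob uses that sample as $Z^n$.

Let $\theta(v)$ be the probability under $W^{\otimes n}(\cdot\mid v)$ that $\lambda>\Lambda$. Each sample is accepted with probability $(1-\theta(v))/\Lambda$. An accepted sample has the law $W^{\otimes n}(\cdot\mid v)$ conditioned on $\lambda\le\Lambda$. So the law of Bob's sample is within total variation distance

$$2\theta(v)+\exp(-2^{n\gamma-1})$$

of $W^{\otimes n}(\cdot\mid v)$. This bound is trivial when $\theta(v)>1/2$. Chebyshev's inequality gives $\mathbb E\,\theta(V^n)=O(1/n)$.

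Both the true and the simulated message are generated from $V^n$ by fresh randomness. Replacing one by the other therefore changes Bob's error by at most the mean of this distance, which is $O(1/n)=O(1/m)$. ∎

### S2.2 Removing the side information

**Lemma S2.2.** *There are $\rho_1,\dots,\rho_S\in(0,1/4]$ with $\sum_j\rho_j>1$, and a constant $\kappa$, with the following property. For all large $m$, Alice can encode $S$ blocks of lengths $\lceil\rho_jm\rceil$ using an $m$-bit message. Bob, with no side information, recovers any chosen block with error at most $\kappa/m$.*

*Proof.* Fix an integer $L$ so large that $(1-1/L)^2\sum_tr_t>1$ and $r_tL^{-T}\le1/4$ for all $t$. For each point $g$ of the grid $[L]^T$, take an independent copy of the code of Lemma S2.1 with message length $m'=\lfloor m/L^T\rfloor$. Denote its blocks by $w_1(g),\dots,w_T(g)$. Alice sends all $L^T$ messages.

*Encoding.* Alice places her data in the blocks $w_t(g)$ with $g_t<L$. She chooses the remaining blocks so that, for every $t$ and every line $\ell$ parallel to axis $t$,

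$$\bigoplus_{g\in\ell}w_t(g)=0. \tag{S1}$$

For large $m$ we have $m'\ge(1-1/L)L^{-T}m$. Each data block of layer $t$ can therefore hold $\lceil\rho m\rceil$ bits, where $\rho=r_t(1-1/L)L^{-T}$. There are $(1-1/L)L^T$ such blocks in each layer. After layers with $r_t=0$ are omitted, these rates lie in $(0,1/4]$ and sum to $(1-1/L)^2\sum_tr_t>1$.

*Decoding.* Suppose Bob wants $w_t(g^*)$. He uses only the copies in

$$G=\{g:\ g_i=g_i^*\text{ for all }i\ge t\}.$$

For $g\in G\setminus\{g^*\}$, let $s(g)<t$ be the first coordinate in which $g$ differs from $g^*$. Put $s(g^*)=t$. In rounds $s=1,\dots,t$, Bob decodes $w_s(g)$ from every copy $g\in G$ with $s(g)=s$. Thus each copy is queried for at most one task.

To decode $w_s(g)$ he needs $w_i(g)$ for every $i<s$. Let $g'\ne g$ lie on the line through $g$ parallel to axis $i$. Since $g$ agrees with $g^*$ in coordinates $1,\dots,i$, we have $g'\in G$ and $s(g')=i$. So $w_i(g')$ was decoded in the earlier round $i$. Equation (S1) now gives $w_i(g)$.

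*Error.* Until the first decoding error, all the side information that Bob computes is correct. For fixed data the copies are independent, and each step uses a new copy. Hence each step is the first to fail with probability $O(1/m')$. There are at most $L^T$ steps, and $L$ and $T$ are fixed. ∎

### S2.3 Amplification

**Lemma S2.3.** *There is $c>0$ such that $m_{\mathcal R}(N)=O(N^{1-c})$.*

*Proof.* Let $\sigma>1$ solve $\sum_j\rho_j^\sigma=1$. Fix $m_0\ge\max\{4,8\kappa\}$ so that Lemma S2.2 applies to every $m\ge m_0$. We define recursively a code $\Pi_m$ that stores $D(m)$ bits and has an $m$-bit message.

For $m<m_0$, Alice sends her data, so $D(m)=m$.

For $m\ge m_0$, put $m_j=\lceil\rho_jm\rceil\le m/2$. Alice runs $\Pi_{m_1},\dots,\Pi_{m_S}$ on disjoint data and disjoint boxes. She uses their $S$ messages as the blocks in Lemma S2.2, with fresh boxes and randomness. Bob decodes the block that contains the message he needs, and continues with the corresponding inner code. Thus $D(m)=\sum_jD(m_j)$.

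We have $D(m)\ge m_0^{1-\sigma}m^\sigma$. For $m<m_0$ this is immediate. For larger $m$ it follows by induction, since $\sum_jm_j^\sigma\ge m^\sigma$.

The error bound of Lemma S2.2 holds for every value of the inner messages. Along Bob's path the message lengths at least halve at each step, and errors occur only at lengths of at least $m_0$. His total error is therefore at most $(\kappa/m_0)(1+\tfrac12+\tfrac14+\cdots)\le1/4$. Take $c=1-1/\sigma$. ∎

### S2.4 Completing the proof

Statement (c) implies (b), because $\Delta\ge0$.

Statement (b) implies (a). Independent labels have $\mathrm{TC}=0$, an $m$-bit message has $C\le m$, and Bob's guess is a function of $O_t$.

Statement (a) implies (d). On uniform data, a code with error at most $1/4$ has $I(Y_t;\hat Y_t)\ge1-h(1/4)$ by Fano's inequality. So (1) gives $m_{\mathcal R}(N)\ge(1-h(1/4))N$.

Statement (d) implies (c), by Lemma S2.3. ∎

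**Proof of Corollary 4.2.** The last two implications give the dichotomy. If IC holds, then so does its weakening with $F(m)\ge m$. If IC fails, then the codes $\Pi_m$ satisfy $\sum_tI(Y_t;\hat Y_t)=\Omega(m^\sigma)$ with $\sigma>1$, and this exceeds $F(m)$ for large $m$. ∎

## S3 Proof of Theorem 5.2

Suppose first that one of Bob's measurements is deterministic. Then Lemma S1.2, with the parties exchanged, applies with $Q$ equal to the squared norm on his other space.

Otherwise, choose a unit vector $\hat b_y$ spanning $\mathcal B_y$ for $y=0,1$. For $u\in\mathcal A_x$, put

$$e(u)=\big(\langle M_0u,\hat b_0\rangle,\ \langle M_1u,\hat b_1\rangle\big).$$

Let $\mathcal E\subseteq[-1,1]^2$ be the set of these vectors, over all $x$ and all $u\in\mathcal A_x$ with $\|u\|\le1$. For $z\in[-1,1]$, write $\bar z=\sqrt{1-z^2}$.

**A two-task protocol.** Fix $e=e(u_0)$ and $f=e(u_1)$ in $\mathcal E$, where $u_j\in\mathcal A_{x_j}$ and $\|u_j\|\le1$. Fix real numbers $s_0,s_1$ and $p\in(0,1)$, and put $q=1-p$.

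Let $Y_1$ be a uniform sign. Let $Y_2\in\{0,1\}$ be independent of it, with probabilities $p$ and $q$. When $Y_2=j$, Alice measures $x_j$, obtains $a$, and sends a sign $Z$ with mean $\delta Y_1s_ju_j(a)$. If Bob measures $y$, then given $Y_1$ and $Y_2=j$ the pair $(Z,b)$ has law

$$\tfrac12P(b\mid y)\big(1+\delta ZY_1s_j(M_yu_j)(b)\big).$$

He uses $y=0$ for task 1 and $y=1$ for task 2. By Lemma S1.1, up to terms $O(\delta^3)$,

$$\begin{aligned}
C&\le c_0\delta^2(ps_0^2+qs_1^2),\\
I(Y_1;O_1)&=c_0\delta^2(ps_0e_0+qs_1f_0)^2,\\
I(Y_2;O_2\mid Y_1)&=c_0\delta^2\,pq\,(s_0e_1-s_1f_1)^2.
\end{aligned}$$

By Theorem 4.1, inequality (4) holds. Divide it by $c_0\delta^2$, let $\delta\to0$ and rearrange:

$$2pq\,s_0s_1(e_0f_0-e_1f_1)\le p\,(p\bar e_0^2+q\bar e_1^2)\,s_0^2+q\,(q\bar f_0^2+p\bar f_1^2)\,s_1^2 .$$

This holds for all $s_0,s_1$, so the discriminant condition gives

$$(e_0f_0-e_1f_1)^2\le\bar e_0^2\bar f_0^2+\bar e_1^2\bar f_1^2+\frac pq\,\bar e_0^2\bar f_1^2+\frac qp\,\bar e_1^2\bar f_0^2 .$$

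Taking the infimum over $p$ yields

$$|e_0f_0-e_1f_1|\le\bar e_0\bar f_0+\bar e_1\bar f_1. \tag{S2}$$

**From pairs to all of Alice's measurements.** Three unit vectors with pairwise inner products $z,z',\tau\in[-1,1]$ exist exactly when $|\tau-zz'|\le\bar z\bar z'$. This is the condition for their Gram matrix to be positive semidefinite.

By (S2), the intervals with centres $e_yf_y$ and radii $\bar e_y\bar f_y$, for $y=0,1$, have a common point. Choose unit vectors $\mathbf a,\mathbf a'\in\mathbb R^3$ with that inner product. For each $y$ there is then a unit vector $\mathbf b_y$ with $\langle\mathbf a,\mathbf b_y\rangle=e_y$ and $\langle\mathbf a',\mathbf b_y\rangle=f_y$. Consequently $\langle\mathbf b_0,\mathbf b_1\rangle$ lies in $J(e)\cap J(f)$, where

$$J(e)=[\,e_0e_1-\bar e_0\bar e_1,\ e_0e_1+\bar e_0\bar e_1\,].$$

The compact intervals $J(e)$, $e\in\mathcal E$, thus intersect pairwise, so they all contain some number $\tau$. Equivalently,

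$$\Gamma=\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix}\succeq ee^\top\qquad\text{for all }e\in\mathcal E .$$

Identify $\mathcal B_0\oplus\mathcal B_1$ with $\mathbb R^2$ through $\hat b_0,\hat b_1$. Let $M'_x:\mathbb R^2\to\mathcal A_x$ be the analogue of $M_y$ with the parties exchanged. Then

$$\|M'_x\xi\|^2=\max_{u\in\mathcal A_x,\ \|u\|\le1}\langle\xi,e(u)\rangle^2\le\xi^\top\Gamma\xi .$$

Since $\Gamma$ has unit diagonal, Lemma S1.2 applies. ∎

**Proof of Corollary 5.3.** Multiply both outcomes by a shared uniform sign. The new box has uniform marginals and the same correlators. It satisfies IC, since any protocol for it is a protocol for the original box. The same is true after restricting Bob to two of his settings.

Taking $u_0(a)=u_1(a)=a$ for two settings of Alice turns (S2) into (2). For a $k\times2$ box, Theorem 5.2 and the last paragraph of Section S1 show that the correlator matrix is quantum. The converse holds because quantum boxes satisfy IC. ∎

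## S4 Proof of Theorem 6.1

Number Bob's settings $t=1,\dots,T$, and let $b_t$ be the outcome of setting $t$.

### S4.1 Two consequences of the axioms

**Lemma S4.1.** *(i) For every hybrid state of $(Y_{1:T},\mathsf B)$,*

$$\sum_tI(Y_t;b_t)\le\mathcal I(Y_{1:T}:\mathsf B)+\mathrm{TC}(Y_{1:T}).$$

*(ii) Take a hybrid state of $(R,a,\mathsf B)$, and generate $Z$ from $(R,a)$ by a classical channel. Then*

$$\mathcal I(RZ:\mathsf B)\le\mathcal I(R:\mathsf B)+I(Z;a\mid R).$$

*Proof.* (i) By (A3) and (A2),

$$\mathcal I(Y_{\le t}:\mathsf B)-\mathcal I(Y_{<t}:\mathsf B)=\mathcal I(Y_t:\mathsf BY_{<t})-I(Y_t;Y_{<t})\ge I(Y_t;b_t)-I(Y_t;Y_{<t}).$$

Sum over $t$.

(ii) By (A3) and (A1),

$$\mathcal I(Z:\mathsf BRa)-I(Z;R,a)=\mathcal I(ZRa:\mathsf B)-\mathcal I(Ra:\mathsf B)\le0 .$$

Using the same two rules again,

$$\mathcal I(RZ:\mathsf B)-\mathcal I(R:\mathsf B)=\mathcal I(Z:\mathsf BR)-I(Z;R)\le I(Z;R,a)-I(Z;R).\qquad∎$$

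### S4.2 The dual problem

We may assume that $\mathcal A\ne0$. Put $K_t=M_t^*M_t$, and consider the semidefinite program

$$\min\{\tau:\ Q\succeq K_t\text{ for all }t,\quad Q_{xx}\preceq\tau\,\mathrm{Id}\text{ for all }x\},$$

where $Q_{xx}$ is the diagonal block of $Q$ on $\mathcal A_x$. The program is strictly feasible. Its minimum is attained, because $Q\succeq0$ makes its sublevel sets compact. By strong duality, its value is

$$\max\Big\{\sum_t\operatorname{tr}(N_tK_t):\ N_t\succeq0,\quad \Sigma=\sum_tN_t\text{ is block diagonal},\quad\operatorname{tr}\Sigma=1\Big\}.$$

By Lemma S1.2, it suffices to fix such matrices $N_t$ and prove

$$\sum_t\operatorname{tr}(N_tK_t)\le1. \tag{S3}$$

Diagonalize the blocks of $\Sigma$ to write $\Sigma=\sum_jp_ju_ju_j^\top$. Here $(p_j)$ is a probability vector, and each $u_j$ is a unit vector in one space $\mathcal A_{x(j)}$.

Define a linear map $\Omega$ on $\mathcal A$ by $\Omega u=\sum_aP(a\mid x)u(a)\,\omega_{a|x}$ for $u\in\mathcal A_x$. If Alice has $k$ settings, then

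$$\omega+\Omega v=\frac1k\sum_{x,a}P(a\mid x)\big(1+kv_x(a)\big)\,\omega_{a|x}.$$

For all sufficiently small $v$ this is a convex combination, and hence a state. Measuring $t$ on it gives the law

$$P(b\mid t)\big(1+(M_tv)(b)\big). \tag{S4}$$

### S4.3 Upper bound on the information in a random walk

Fix an integer $n$ and $\eta\in(0,1)$. We take $\delta$ small in terms of both, and constants in $O(\delta^3)$ may depend on both.

Let $G_i=(J_i,Z_i)$, for $i\le n$, be independent pairs in which $J_i$ has law $(p_j)$ and $Z_i$ is an independent uniform sign. Put $v_0=0$ and

$$v_i=\frac1{\sqrt n}\sum_{l\le i}Z_lu_{J_l}.$$

Let $\chi_i=\mathcal I(G_{\le i}:\mathsf B)$, evaluated on the hybrid state that attaches $\omega+\delta\Omega v_i$ to $G_{\le i}$. Then $\chi_0=0$.

To bound $\chi_i-\chi_{i-1}$, we realize this hybrid state as a marginal of a larger one. Let $R=(G_{<i},J_i)$ and $x=x(J_i)$. Draw $a$ from $P(\cdot\mid x)$, and attach to $(R,a)$ the state

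$$(1-\eta)\,\omega_{a|x}+\eta\Big(\omega+\frac\delta\eta\,\Omega v_{i-1}\Big).$$

It lies in $\mathcal K$ for small $\delta$. Then generate a sign $Z_i$ with mean $\delta'u_{J_i}(a)$, where $\delta'=\delta/((1-\eta)\sqrt n)$.

Since $u_{J_i}$ has mean zero, $Z_i$ is uniform given $R$. After $a$ is discarded, the state attached to $(R,Z_i)$ is

$$(1-\eta)\big(\omega+\delta'Z_i\,\Omega u_{J_i}\big)+\eta\omega+\delta\Omega v_{i-1}=\omega+\delta\Omega v_i .$$

So $\mathcal I(RZ_i:\mathsf B)=\chi_i$.

The state attached to $R$ alone is $\omega+\delta\Omega v_{i-1}$. It does not depend on the independent variable $J_i$, so (A1) gives $\mathcal I(R:\mathsf B)\le\chi_{i-1}$. Lemma S1.1 gives $I(Z_i;a\mid R)=c_0\delta'^2+O(\delta^3)$. Apply Lemma S4.1(ii) and sum over $i$:

$$\chi_n\le\frac{c_0\delta^2}{(1-\eta)^2}+O(\delta^3). \tag{S5}$$

### S4.4 Lower bound from independent labels

For each $t$, choose a finitely supported distribution on $\mathcal A$ with mean zero and covariance $N_t$. Let $Y_t$ be $n^{-1/2}$ times a sum of $n$ independent samples from it. Take $Y_1,\dots,Y_T$ independent.

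By the central limit theorem, both $v_n$ and $\sum_tY_t$ converge in law to the centred Gaussian with covariance $\Sigma$. Both have exactly that covariance for every $n$, so they also converge in quadratic Wasserstein distance. We can therefore couple $v_n$ with $Y_{1:T}$ so that

$$\mathbb E\Big\|v_n-\sum_tY_t\Big\|^2\longrightarrow0\qquad(n\to\infty).$$

Put $\hat v_t=\mathbb E[v_n\mid Y_t]$. The labels are independent and centred, so $\hat v_t-Y_t=\mathbb E[v_n-\sum_sY_s\mid Y_t]$. This tends to zero in $L^2$. Hence

$$\mathbb E\|M_t\hat v_t\|^2\longrightarrow\operatorname{tr}(N_tK_t). \tag{S6}$$

In the hybrid state defining $\chi_n$, generate $Y_{1:T}$ from $v_n$ according to the coupling. By (A1), $\mathcal I(Y_{1:T}:\mathsf B)\le\chi_n$. The state attached to $Y_t$ is $\omega+\delta\Omega\hat v_t$, and $\mathbb E\hat v_t=0$. So (S4) and Lemma S1.1 give

$$I(Y_t;b_t)=c_0\delta^2\,\mathbb E\|M_t\hat v_t\|^2+O(\delta^3).$$

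The labels have zero total correlation. Combining Lemma S4.1(i) with (S5), dividing by $c_0\delta^2$ and letting $\delta\to0$, we obtain

$$\sum_t\mathbb E\|M_t\hat v_t\|^2\le(1-\eta)^{-2}.$$

Let $n\to\infty$ using (S6), and then let $\eta\to0$. This proves (S3), so $P$ is macroscopically local. The statement about correlators follows from the last paragraph of Section S1. ∎
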